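# Minimum "Norm" Softplus Networks Tend to Minimal Knot Splines, and GELU Networks Connect the Dots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum "norm" interpolation problem for two-layer networks with a truncated power activation often has a continuum of solutions. We ask which solution is selected when the activation is smoothed and the smoothing is then removed. For nonnegative even smoothing kernels and splines of any order $k\ge2$, we prove that the limits have the fewest knots among all solutions, for all generic data, if and only if the tail of the kernel is positive and rapidly varying. For the softplus and the sigmoid we determine the limiting knots. For the GELU and the SiLU the limit is always the "connect the dots" spline.

**Key words.** splines, neural networks, activation functions, sparsity, rapid variation

**AMS subject classifications.** 41A15, 41A05, 46E27, 68T07

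## 1. Introduction

Among the univariate two-layer ReLU networks that interpolate $M$ data points, those with the smallest weights minimize the total variation of the derivative [17]. Parhi and Nowak [15] extended this to other activations. They fix the magnitude of the inner weights, minimize the $\ell^1$-norm of the outer weights, and obtain the variational problems of spline theory [8, 18]. They also observe [15, Remark 5.2] that as the gain of a sigmoid grows, the associated operator tends to the derivative, so that "sigmoidal splines" should turn into splines of order one.

The limiting problem, however, has many solutions. For instance, sample $y=x^2$ at $0,1,\dots,5$. The interpolating linear spline with knots $1,2,3,4$ is a minimum "norm" ReLU network. So is the one with knots $3/2,7/2$, and so are infinitely many others. Which of them does a smooth activation select as its gain grows? We will see that the GELU selects the first and the softplus selects the second, although both activations converge uniformly to the ReLU.

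For the ReLU the solution set is described in [6, 9], and Debarre et al. [6] identify its sparsest members. Several ways of breaking the tie are known. Boursier and Flammarion [5] penalize the biases. This keeps the infinite-width problem convex and gives a sparsest interpolant when at most three consecutive second differences share a sign, but it can fail with four. Nakhleh and Nowak [13] obtain a sparsest interpolant for all data from a nonconvex $\ell^p$ penalty with small $p$. Training on several outputs at once generically gives the "connect the dots" spline [14]. To our knowledge, selection by the activation itself has not been studied.

Our main result, Theorem 4.4, characterizes the nonnegative even smoothing kernels that select a solution with the fewest knots. It holds for splines of every order $k\ge2$ and almost all labels, and the problems being solved remain convex. For $k=2$ the selected spline is a sparsest interpolant, with no restriction on the signs of the second differences. Thus the term "minimal knot", which in [15] means at most $M-k$ knots, holds here in its literal sense.

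The closest mathematical antecedent is the theory of principal representations [11] and its extension to splines by Micchelli and Pinkus [12]. There, convolution with a Gaussian is a proof device, and it works because the Gaussian is totally positive. Our criterion shows that total positivity of the kernel is not needed for selection. Only its tail matters.

Section 2 bounds from below the number of knots of any solution of the spline problem. Section 3 introduces the smoothed networks. Section 4 gives the main theorem, whose converse part is proved in Appendix A. Section 5 treats the GELU and the SiLU, and section 6 the softplus and the sigmoid. Section 7 collects examples and shows that genericity cannot be dropped.

## 2. Splines and Dual Certificates

### 2.1. Preliminaries

Fix an order $k\ge2$, sites $x_0<\dots<x_{M-1}$ and labels $y_0,\dots,y_{M-1}$, with $n:=M-k\ge1$. Write $\|\cdot\|$ for the total variation norm of a measure. The spline problem is

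$$\min_f \|\mathrm D^kf\|\quad\text{s.t.}\quad f(x_m)=y_m,\quad m=0,\dots,M-1. \tag{2.1}$$

The *knots* of $f$ are the points of $\operatorname{supp}\mathrm D^kf$, and $f$ is a spline if it has finitely many.

Extend the sites to an increasing sequence unbounded in both directions. A *gap* is the interval between two consecutive sites. Let $N_i$, $i\in\mathbb Z$, be the B-spline with knots $x_{i-1},\dots,x_{i+k-1}$, normalized so that $\sum_iN_i=1$. It is continuous, and positive exactly on $(x_{i-1},x_{i+k-1})$. A *window* is an interval $W=[x_a,x_b]$ with $a<b$. The B-splines that do not vanish identically on $W$ have indices

$$I_W:=\{a-k+2,\dots,b\},$$

and they form a basis of the splines on $W$ with knots at the sites. We use three classical properties.

**Fact 2.1** ([3], [4, Chapters XI and XIII], [10]).

- **(a)** If $t_1<\dots<t_s$, $i_1<\dots<i_s$ and $N_{i_j}(t_j)>0$ for all $j$, then $\det(N_{i_j}(t_l))_{j,l}>0$.
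- **(b)** If $\phi=\sum_i\phi_iN_i$ strictly alternates in sign at $t_1<\dots<t_s$, then there are $i_1<\dots<i_s$ with $\phi_{i_j}N_{i_j}(t_j)\phi(t_j)>0$ for all $j$.
- **(c)** Given $m$ consecutive B-splines and $m-1$ distinct points, some nontrivial combination of the B-splines is alternately $\ge0$ and $\le0$ on the $m$ intervals into which the points cut $\mathbb R$.

Both ends of the support of $N_i$ increase with $i$. Hence the hypothesis of (a) holds as soon as it holds for some permutation of the indices.

Define the scaled divided differences

$$\Delta_if:=(k-1)!\,(x_{i+k-1}-x_{i-1})\,[x_{i-1},\dots,x_{i+k-1}]f,\qquad d_i:=\Delta_iy,\qquad 1\le i\le n.$$

A function interpolates the data, up to a polynomial of degree less than $k$, exactly when $\Delta_if=d_i$ for all $i$. Since $\Delta_if=\int N_i\,d\mu$ for $\mu=\mathrm D^kf$, problem (2.1) is equivalent to

$$\min_\mu\|\mu\|\quad\text{s.t.}\quad\int N_i\,d\mu=d_i,\quad i=1,\dots,n. \tag{2.2}$$

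This reduction is standard [2, 16], as is the following consequence of the Hahn–Banach theorem.

**Fact 2.2.** The minimum in (2.2) is attained and equals the maximum of $u\cdot d$ over $U:=\{u\in\mathbb R^n:\|\sum_iu_iN_i\|_\infty\le1\}$. Let $u$ be a maximizer, and call $\ell=\sum_iu_iN_i$ a *certificate*. A feasible $\mu$ is optimal if and only if $\ell=\pm1$ on $\operatorname{supp}\mu^\pm$. The same holds with any linearly independent functions in $C_0(\mathbb R)$ in place of the $N_i$.

### 2.2. A Lower Bound on the Number of Knots

**Definition 2.3.** The labels are *generic* if the maximizer $u$ is unique and $d$ lies in the relative interior of the normal cone of $U$ at $u$.

**Remark 2.4.** Almost all labels are generic. Indeed, Drusvyatskiy and Lewis [7] prove that for a proper convex function $F$ on $\mathbb R^n$ and almost every $d$, the function $F(u)-u\cdot d$ has at most one minimizer $u$, and $d$ lies in the relative interior of $\partial F(u)$. Apply this to the convex indicator of $U$. For $k=2$ we have $U=[-1,1]^n$. Generic then means that all $d_i\ne0$, i.e., no three consecutive data points are collinear.

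The *contact set* $\{|\ell|=1\}$ consists of finitely many isolated points and finitely many maximal windows, which we call *plateaus*. Put $u_i=0$ for $i\notin\{1,\dots,n\}$. If $\ell=1$ on a plateau $P=[x_p,x_q]$, then

$$u_i=1\ \ (i\in I_P),\qquad u_{p-k+1}<1,\qquad u_{q+1}<1. \tag{2.3}$$

The inequalities hold because $1-\ell$ is a nonzero multiple of a single B-spline on each gap adjacent to $P$. The same applies to $-\ell$. In particular, the sets $I_P$ are disjoint subsets of $\{1,\dots,n\}$. For generic labels put $n_P:=\#I_P$ and

$$K_*:=\#\{\text{isolated contact points}\}+\sum_P\lceil n_P/2\rceil .$$

**Lemma 2.5.** Let the labels be generic and let $\mu$ solve (2.2). Let $P$ be any plateau and $T=P\cap\operatorname{supp}\mu$.

- **(a)** Every isolated contact point is an atom of $\mu$.
- **(b)** No nonzero $\phi\in\operatorname{span}\{N_i:i\in I_P\}$ is nonnegative on $P$ and zero on $T$.
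- **(c)** For any $m$ consecutive indices in $I_P$, the sum of the corresponding B-splines is positive at no fewer than $m/2$ points of $T$.

Consequently, every solution of (2.1) has at least $K_*$ knots.

*Proof.* We first find a solution $\mu^*$ whose support is the whole contact set. Take $\nu$ with $\operatorname{supp}\nu^\pm=\{\ell=\pm1\}$. Its moment vector $d'=(\int N_i\,d\nu)_i$ lies in the normal cone at $u$. By genericity, so does $d-\tau d'$ for small $\tau>0$. Adding $\tau\nu$ to a solution for the data $d-\tau d'$ gives $\mu^*$.

Next we assign indices to the isolated contact points. Choose a point in each component of $\{\ell=1\}$ and a point between each two consecutive components. For small $\delta\in(0,1)$, the spline $\ell-(1-\delta)=\sum_i(u_i-1+\delta)N_i$ alternates in sign at these points. Fact 2.1(b) gives each component an index $i$ such that $u_i>1-\delta$ and $N_i$ is positive at the chosen point. These indices are separated by indices with $u_i<1-\delta$.

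The index given to a plateau $P'$ lies in $I_{P'}$. So, by (2.3), the index given to an isolated point lies in $\{1,\dots,n\}$ and in none of the sets $I_{P'}$. Do the same for $-\ell$. Each isolated contact point $t$ now has its own index $i(t)$, such that $N_{i(t)}$ is positive at $t$ and vanishes on every plateau.

The measure $\mu-\mu^*$ is supported on the contact set and annihilates these B-splines. By Fact 2.1(a) it has no mass at the isolated points, which proves (a). Since the sets $I_P$ are disjoint, it follows that $\int_P\phi\,d\mu=\int_P\phi\,d\mu^*$ for $\phi\in\operatorname{span}\{N_i:i\in I_P\}$. The right-hand side is nonzero if $\phi\neq0$ is nonnegative on $P$. This proves (b).

Suppose that in (c) there are only $s$ points $t_1,\dots,t_s$, with $2s+1\le m$. Apply Fact 2.1(c) to $2s+1$ consecutive B-splines among the given ones and to the points $t_j,t_j+\delta$. Normalize and let $\delta\to0$ along a subsequence. The limit is nonzero, nonnegative and zero on $T$, contradicting (b).

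The last assertion follows from (a) and from (c) with $m=n_P$. ∎

## 3. Soft Activations and Limit Networks

Let $\sigma_0(x)=x_+^{k-1}/(k-1)!$, the causal Green's function of $\mathrm D^k$.

**Definition 3.1.** A *soft activation of order $k$* is a function $\sigma=\sigma_0*\rho$, where the *kernel* $\rho\in L^1(\mathbb R)$ is even, $\int\rho=1$ and $\int|z|^{k-1}|\rho(z)|\,dz<\infty$. For $\varepsilon>0$ put

$$\rho_\varepsilon(x):=\varepsilon^{-1}\rho(x/\varepsilon),\qquad \sigma_\varepsilon(x):=\varepsilon^{k-1}\sigma(x/\varepsilon)=(\sigma_0*\rho_\varepsilon)(x).$$

The kernel may change sign. The softplus, the GELU and the SiLU are soft activations of order two.

Following [15], we minimize $\sum_j|v_j|$ over the interpolating networks

$$\sum_jv_j\,\sigma_\varepsilon(w_jx+b_j)+c(x),\qquad|w_j|=1,$$

where $c$ is a polynomial of degree less than $k$. Equivalently, the activation is $\sigma$ and the inner weights have magnitude $1/\varepsilon$. Since $\sigma(x)-(-1)^k\sigma(-x)$ is a polynomial of degree less than $k$, we may take all $w_j=1$.

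Allowing infinite width, we write $\psi(x)=\int\sigma_\varepsilon(x-t)\,d\mu(t)+c(x)$ with $\mu$ compactly supported. The problem becomes

$$\min_\mu\|\mu\|\quad\text{s.t.}\quad\int N_i^\varepsilon\,d\mu=d_i,\quad i=1,\dots,n,\qquad\text{where } N_i^\varepsilon:=N_i*\rho_\varepsilon . \tag{3.1}$$

We have $N_i^\varepsilon\to N_i$ in $C_0(\mathbb R)$, so Fact 2.2 applies for small $\varepsilon$. Throughout, $\mu_\varepsilon$ is any solution of (3.1), $\psi_\varepsilon$ is its interpolating network, and $g_\varepsilon=\sum_iu_i^\varepsilon N_i^\varepsilon$ is a certificate. The *neurons* of $\psi_\varepsilon$ are the points of $\operatorname{supp}\mu_\varepsilon$.

**Remark 3.2.** By Carathéodory's theorem, some solution of (3.1) has at most $n$ neurons. Our results therefore apply to every global minimizer among networks of any fixed width at least $n$.

**Lemma 3.3.** Every sequence $\varepsilon\to0$ has a subsequence along which:

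- $u^\varepsilon\to u$ and $g_\varepsilon\to\ell$ uniformly, where $\ell=\sum_iu_iN_i$ is a certificate for (2.2);
- $\mu_\varepsilon\to\mu$ weak$^*$ and $\psi_\varepsilon\to f$ locally uniformly, where $f$ solves (2.1) and $\mathrm D^kf=\mu$;
- each $t\in\operatorname{supp}\mu$ is a limit of neurons $t^\varepsilon$, and $g_\varepsilon(t^\varepsilon)=\ell(t)$ for small $\varepsilon$.

*Proof.* The vectors $u^\varepsilon$ are bounded, because the $N_i$ are linearly independent. Hence $\|\mu_\varepsilon\|=u^\varepsilon\cdot d$ is bounded too, and we may pass to limits $u$ and $\mu$. Then $u\in U$, the measure $\mu$ is feasible, and $\|\mu\|\le u\cdot d$. So both are optimal.

Since $\ell$ vanishes outside $[x_0,x_{M-1}]$, that interval eventually contains $\operatorname{supp}\mu_\varepsilon$. Also $\sigma_\varepsilon\to\sigma_0$ locally uniformly, and $c$ is determined by interpolation at $k$ sites. Thus $\psi_\varepsilon\to f$. The last assertion follows from weak$^*$ convergence and Fact 2.2. ∎

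We call any such $f$ a *limit network*. There are two questions to answer.

**Question 3.4.** For which activations do the limit networks have as few knots as possible?

**Question 3.5.** What are the limit networks of the standard smooth activations?

## 4. Tails and Minimal Knot Splines

In this section $\rho\ge0$, and $G(s):=\int_s^\infty\rho$ is its tail. The following notion is that of rapid variation [1].

**Definition 4.1.** The tail is *rapid* if $G(s)>0$ for all $s$ and $G(\lambda s)/G(s)\to0$ as $s\to\infty$ for every $\lambda>1$.

Group the B-splines that carry no constraint by putting

$$H_0:=\sum_{i\le0}N_i,\qquad H_i:=N_i\ \ (1\le i\le n),\qquad H_{n+1}:=\sum_{i>n}N_i,\qquad H_i^\varepsilon:=H_i*\rho_\varepsilon .$$

With $e_i:=1-u_i^\varepsilon$ for $1\le i\le n$ and $e_0=e_{n+1}:=1$, we have

$$h:=1-g_\varepsilon=\sum_{i=0}^{n+1}e_iH_i^\varepsilon\ \ge0 . \tag{4.1}$$

We suppress the dependence of $h$ and $e_i$ on $\varepsilon$.

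**Lemma 4.2.** Suppose the tail is rapid. Let $0\le i\le j\le n$, $t^\varepsilon\to t$ and $s^\varepsilon\to s$, with $x_{j+k-1}\le t\le s$. Then $H_j^\varepsilon(t^\varepsilon)>0$ for small $\varepsilon$. If $i<j$ or $t<s$, then $H_i^\varepsilon(s^\varepsilon)=o(H_j^\varepsilon(t^\varepsilon))$. The mirror statements hold to the left of the supports.

*Proof.* Choose $t-x_{j+k-1}<\alpha<\beta<t-x_{j-1}$. For small $\varepsilon$ we have $H_j\ge\gamma>0$ on $[t^\varepsilon-\beta,t^\varepsilon-\alpha]$, so

$$H_j^\varepsilon(t^\varepsilon)\ge\gamma\,\big(G(\alpha/\varepsilon)-G(\beta/\varepsilon)\big)=(\gamma-o(1))\,G(\alpha/\varepsilon).$$

If $i<j$ or $t<s$, we can also arrange that $\beta<s-x_{i+k-1}$. Then $H_i^\varepsilon(s^\varepsilon)\le G(\beta/\varepsilon)=o(G(\alpha/\varepsilon))$. ∎

On a plateau the coefficients $e_i$ tend to zero, in general at very different rates. The next proof examines one rate at a time, moving inward from the ends of the plateau.

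**Lemma 4.3.** Suppose the tail is rapid and the labels are generic. Then a limit network has at most $\lceil n_P/2\rceil$ knots in each plateau $P$.

*Proof.* Let $P=[x_p,x_q]$ and let $T$ be the set of knots in $P$. Changing the sign of the labels if necessary, assume $\ell=1$ on $P$. By Lemma 3.3, each $t\in T$ is a limit of zeros $t^\varepsilon$ of $h$. We pass to subsequences freely, and assume that the sign of each $e_i$ does not depend on $\varepsilon$.

Call a window $W=[x_a,x_b]\subset P$ *good* if:

- **(G1)** $2\,\#(T\cap[x_p,x_a))\le a-p$ and $2\,\#(T\cap(x_b,x_q])\le q-b$;
- **(G2)** whenever $i\notin I_W$ and $e_i<0$, there is an index $j$ strictly between $i$ and $I_W$ with $e_j>0$ and $|e_i|=O(e_j)$.

By (2.3), $P$ itself is good. We show that a good window either contains a strictly smaller good window or satisfies

$$2\,\#(T\cap W)\le\#I_W+1. \tag{4.2}$$

This suffices. Some good window then satisfies (4.2), and adding (G1) gives $2\,\#T\le n_P+1$.

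*Step 1: $T$ reaches both end gaps of $W$.* Apply Lemma 2.5(c) to the first $a-p+1$ indices of $I_P$. It gives $2\,\#(T\cap[x_p,x_{a+1}))\ge a-p+1$. By (G1), $T$ meets $[x_a,x_{a+1})$. Arguing likewise on the right, we obtain

$$t_-:=\min(T\cap W)<x_{a+1},\qquad t_+:=\max(T\cap W)>x_{b-1}. \tag{4.3}$$

If $t_-=t_+$, then (4.2) holds. So assume $t_-<t_+$.

*Step 2: rescaling.* Write

$$h=A+\sum_{i\in I_W}e_iN_i^\varepsilon+B,$$

where $A$ and $B$ collect the terms of (4.1) with indices below and above $I_W$. Let $t^\varepsilon\to t\in W$ be any convergent family. By (G2) and Lemma 4.2, each negative term of $A(t^\varepsilon)$ is negligible against some positive term. So $A(t^\varepsilon)$ is asymptotic to the sum of its positive terms, among which is $H_0^\varepsilon(t^\varepsilon)$. Using Lemma 4.2 again, for small $\varepsilon$,

$$A(t^\varepsilon)>0,\qquad\text{and}\qquad A(s^\varepsilon)=o(A(t^\varepsilon))\ \text{ if }s^\varepsilon\to s>t. \tag{4.4}$$

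The mirror statement holds for $B$.

Put $E:=\max_{i\in I_W}|e_i|$. From $h(t_\pm^\varepsilon)=0$ we get $0<A(t_-^\varepsilon)\le E$ and $0<B(t_+^\varepsilon)\le E$. Pass to a subsequence along which $e_i/E\to\phi_i$ for $i\in I_W$. Set $\phi_i=0$ for all other $i$, and let $\phi:=\sum_i\phi_iN_i$. This spline is not identically zero on $W$.

By (4.4), $h(s)/E\to\phi(s)$ for $s\in(t_-,t_+)$, so $\phi\ge0$ there. For $t\in T\cap W$, the equation $h(t^\varepsilon)=0$ and the positivity of $A$ and $B$ give $\phi(t)\le0$. Therefore

$$\phi\ge0\ \text{ on }[t_-,t_+],\qquad\phi=0\ \text{ on }T\cap W. \tag{4.5}$$

*Step 3: $\phi$ vanishes identically on no gap of $W$.* Then $T\cap W$ is finite, and between any two of its consecutive points we can choose a point where $\phi>0$. For small $\delta>0$, the spline $\phi-\delta=\sum_i(\phi_i-\delta)N_i$ alternates in sign at $2\,\#(T\cap W)-1$ points of $W$. Fact 2.1(b) yields that many distinct indices in $I_W$. This is (4.2).

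*Step 4: $\phi$ vanishes identically on some gap of $W$.* There is only one maximal window $W'=[x_{a'},x_{b'}]\subset W$ on which $\phi=0$. Indeed, suppose there were two. The coefficients of $\phi$ vanish on the index sets of both. So the part of $\phi$ between the two windows, extended by zero, is a nonzero combination of B-splines with indices in $I_W$. By (4.3) and (4.5) it is nonnegative and vanishes on $T$. This contradicts Lemma 2.5(b).

Clearly $W'\ne W$. We verify (G1) and (G2) for $W'$ at the left end, the right end being symmetric. If $a'=a$, both are inherited from $W$.

Let $a'>a$ and put $j:=a'-k+1$. On the gap $(x_{a'-1},x_{a'})$ we have $\phi=\phi_jN_j$ with $\phi_j\ne0$. This gap meets $[t_-,t_+]$ by (4.3), so $\phi_j>0$. Hence $e_j>0$ and $|e_i|\le E=O(e_j)$ for all $i\in I_W$. Together with (G2) for $W$, this gives (G2) for $W'$.

Let $r:=\#(T\cap[x_a,x_{a'}))$, which is finite and positive. Interlace these points with $r$ points where $\phi>0$, the last of them just to the left of $x_{a'}$. Fact 2.1(b), applied to $\phi-\delta$, gives $2r$ increasing indices in $I_W$. The last one has a positive coefficient $\phi_i$ and a B-spline that is nonzero on $(x_{a'-1},x_{a'})$, so it equals $j$. Thus $2r\le j-(a-k+2)+1=a'-a$. Adding (G1) for $W$ gives (G1) for $W'$. ∎

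We can now answer Question 3.4 for nonnegative kernels.

**Theorem 4.4.** Let $\sigma$ be a soft activation of order $k\ge2$ with kernel $\rho\ge0$. The following are equivalent.

- **(i)** The tail of $\rho$ is rapid.
- **(ii)** For all sites and all generic labels, every limit network is a spline with the fewest knots among all solutions of (2.1).

This least number of knots is $K_*$. If (i) fails, then for suitable sites the conclusion of (ii) fails on a nonempty open set of labels.

*Proof.* Assume (i). The knots of a limit network lie in the contact set, so by Lemma 4.3 there are at most $K_*$ of them. By Lemma 2.5 no solution has fewer. Since kernels with rapid tails exist, $K_*$ is the least number of knots for all generic labels. For the converse, see Appendix A. ∎

When all $d_i\neq0$, a *run* is a maximal set $R$ of consecutive indices on which $d_i$ has constant sign.

**Corollary 4.5.** Let $k=2$, let the tail be rapid, and suppose that no three consecutive data points are collinear. Then every limit network has exactly $\sum_R\lceil\#R/2\rceil$ knots. No interpolating linear spline has fewer, whatever its "norm".

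*Proof.* Here $\ell(x_i)=\operatorname{sgn}d_i$, so the sum equals $K_*$. The second assertion is known [6], and we recall the reason. An interpolant needs a knot with the sign of $d_i$ in $(x_{i-1},x_{i+1})$. One knot can serve at most two indices, and these belong to the same run. ∎

## 5. Activations That Change Sign

The GELU and the SiLU dip below zero. This alone, together with fast decay, determines their limit for all labels.

**Theorem 5.1.** Let $\sigma$ be a soft activation of order two that takes a negative value. Suppose $\sigma(-s)=O(s^{-r})$ as $s\to\infty$ for every $r$. Then for all data, $\psi_\varepsilon$ converges locally uniformly to the "connect the dots" spline, i.e., to the interpolant with $\mathrm D^2f=\sum_{i=1}^nd_i\delta_{x_i}$.

*Proof.* Take a subsequence as in Lemma 3.3. It suffices to show that $\mu$ is supported on the sites, since the contact set lies in $(x_0,x_{M-1})$ and the constraints then determine $\mu$. Suppose instead that some $t\in\operatorname{supp}\mu$ lies in an open gap. We may assume $\ell(t)=1$.

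Call a quantity *negligible* if it is $O(\varepsilon^r)$ for every $r$. For bounded coefficients $\kappa_m$, depending on $\varepsilon$, we can write

$$e:=1-\sum_iu_i^\varepsilon N_i=1+\sum_m\kappa_m(\cdot-x_m)_+,\qquad h:=1-g_\varepsilon=1+\sum_m\kappa_m\sigma_\varepsilon(\cdot-x_m)\ge0 .$$

Since $\sigma_\varepsilon(x)-x_+=\varepsilon\sigma(-|x|/\varepsilon)$, the difference $h-e$ is uniformly negligible away from the sites.

On a fixed neighborhood of $t$, the affine function $e$ is therefore bounded below by a negligible quantity. It is also negligible at zeros $t^\varepsilon\to t$ of $h$. Hence its value and its slope are negligible on the whole gap containing $t$.

Now suppose that the value and slope of $e$ are negligible on $[x_{m-1},x_m]$. For each fixed $z$,

$$0\le h(x_m+\varepsilon z)=\varepsilon\kappa_m\sigma(z)+\text{negligible}.$$

Because $\sigma$ takes both signs, $\kappa_m$ is negligible. So the value and slope of $e$ are negligible on the next gap as well. By induction $e(x_{M-1})$ is negligible. But $e(x_{M-1})=1$. ∎

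## 6. The Softplus and the Sigmoid

A run of odd length at least three admits a continuum of sparsest interpolants [6], so Corollary 4.5 does not always identify the limit. For the logistic kernel we can identify it. Let $S(z)=1/(1+e^{-z})$. Our tool is the familiar passage from a rational function to a piecewise linear one on a logarithmic scale [19].

Consider functions of the form

$$F_\varepsilon(t)=\alpha^\varepsilon+\sum_{m=0}^{M-1}\beta_m^\varepsilon\,S\Big(\frac{t-x_m}\varepsilon\Big)=\frac{Q_\varepsilon(\zeta)}{\prod_m(\zeta+e^{x_m/\varepsilon})},\qquad\zeta=e^{t/\varepsilon}, \tag{6.1}$$

where $Q_\varepsilon\neq0$ is a polynomial of degree at most $M$. Pass to a subsequence along which the degree is constant and the complex roots $\zeta_j$, listed with multiplicity, satisfy $\varepsilon\log|\zeta_j|\to z_j\in[-\infty,\infty]$.

**Lemma 6.1.** Let $a\le b$. Suppose $F_\varepsilon$ has finite nonzero pointwise limits on $(a-\delta,a)$ and $(b,b+\delta)$ for some $\delta>0$. Then there is a continuous piecewise linear function $\Phi$ with

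$$\Phi'(t)=\#\{j:z_j<t\}-\#\{m:x_m<t\}$$

such that $\varepsilon\log|F_\varepsilon|\to\Phi$ locally uniformly away from the $z_j$, and $\varepsilon\log|F_\varepsilon|\le\Phi+o(1)$ uniformly on compact sets. Moreover, the $z_j$ in $[a,b]$ have the same number and the same sum as the sites in $[a,b]$.

*Proof.* If $z_j<\infty$, then $\varepsilon\log|\zeta-\zeta_j|\to\max\{t,z_j\}$ locally uniformly for $t\ne z_j$. The triangle inequality gives the corresponding upper bound near $z_j$. If $z_j=\infty$, use the factor $1-\zeta/\zeta_j$, which tends to $1$. The factors of the denominator contribute $-\max\{t,x_m\}$. The contribution of the remaining constant factor converges by hypothesis.

Finally, $\Phi=0$ on both sides of $[a,b]$. So the measure $\Phi''=\sum_j\delta_{z_j}-\sum_m\delta_{x_m}$, restricted to $[a,b]$, annihilates $1$ and $t$. ∎

**Theorem 6.2.** Let $k=2$ and $\sigma(x)=\log(1+e^x)$, and let all $d_i\ne0$. For all small $\varepsilon$, the network $\psi_\varepsilon$ has exactly $\sum_R\lceil\#R/2\rceil$ neurons. As $\varepsilon\to0$ it converges to a single spline. This spline is the only solution of (2.1) whose knots $t_1<\dots<t_K$ on each run, relabeled as $\{1,\dots,m\}$, satisfy

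$$t_j=\frac{d_{2j-1}x_{2j-1}+d_{2j}x_{2j}}{d_{2j-1}+d_{2j}}\quad\text{if }m=2K,\qquad\qquad \sum_{j=1}^Kt_j=\sum_{j=1}^Kx_{2j-1}\quad\text{if }m=2K-1. \tag{6.2}$$

*Proof.* It suffices to argue along subsequences. Fix a run, with $d_i>0$ say, and put $K=\lceil m/2\rceil$. The derivative $g_\varepsilon'$ has the form (6.1). It tends to $\ell'\neq0$ on the two open gaps adjacent to $[x_1,x_m]$. By Lemma 6.1, exactly $m$ of the $z_j$ lie in $[x_1,x_m]$, and their sum is $x_1+\dots+x_m$.

Suppose $K'$ neurons approach $[x_1,x_m]$. Each is a maximum point of $g_\varepsilon$ with value $1$. With Rolle's theorem they give $2K'-1$ zeros of $g_\varepsilon'$, so $K'\le K$. Lemma 2.5 gives $K'\ge K$, with $K$ distinct limits $t_j$. Every neuron approaches some run, so the count of neurons follows.

The B-splines $N_1,N_3,\dots,N_{2K-1}$ have disjoint open supports, and each support contains a knot. Hence $t_j\in(x_{2j-2},x_{2j})$. If $m=2K$, the same argument with the even indices gives $t_j\in(x_{2j-1},x_{2j})$. The constraints with indices $2j-1$ and $2j$ then determine $t_j$ and its weight, and give (6.2).

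Let $m=2K-1$. The zeros found above account for all the $z_j$ in $[x_1,x_m]$. So $g_\varepsilon'$ has exactly one zero $s_j^\varepsilon\to s_j$ strictly between the neurons $t_j^\varepsilon$ and $t_{j+1}^\varepsilon$. Since $g_\varepsilon=1$ at both neurons,

$$\int_{t_j^\varepsilon}^{s_j^\varepsilon}|g_\varepsilon'|=\int_{s_j^\varepsilon}^{t_{j+1}^\varepsilon}|g_\varepsilon'|. \tag{6.3}$$

Suppose $s_j<x_{2j}$. Counting roots and sites from the left end of the run shows that $\Phi'\ge0$ on $(t_j,s_j)$ and $\Phi'\ge1$ on $(s_j,x_{2j})$. By Lemma 6.1, the left side of (6.3) is at most $e^{(\Phi(s_j)+o(1))/\varepsilon}$ and the right side is at least $e^{(\Phi(x_{2j})-o(1))/\varepsilon}$. This is impossible, since $\Phi(s_j)<\Phi(x_{2j})$. The case $s_j>x_{2j}$ is symmetric. Thus $s_j=x_{2j}$, and the identity $\sum t_j+\sum s_j=\sum x_i$ reduces to (6.2).

It remains to show that (6.2) determines the knots when $m$ is odd. The constraints with odd indices express the weights in terms of the knots. Those with even indices then read

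$$\alpha_j(t_j)+\beta_{j+1}(t_{j+1})=d_{2j}>0,\qquad \alpha_j:=d_{2j-1}\frac{N_{2j}}{N_{2j-1}},\quad\beta_j:=d_{2j-1}\frac{N_{2j-2}}{N_{2j-1}} .$$

On $(x_{2j-2},x_{2j})$, the function $\alpha_j$ vanishes up to $x_{2j-1}$ and then strictly increases. The function $\beta_j$ strictly decreases up to $x_{2j-1}$ and then vanishes.

Suppose two different solutions $t,t'$ have the same sum. After exchanging them if necessary, there are $j<l$ with $t_j<t_j'$, $t_l>t_l'$, and $t_i=t_i'$ for $j<i<l$. The constraints force $\alpha_j(t_j)=\alpha_j(t_j')$ and $\beta_l(t_l)=\beta_l(t_l')$, so these values are zero. But $\alpha_j(t_j)=0$ implies $\beta_{j+1}(t_{j+1})>0$, and hence $\alpha_{j+1}(t_{j+1})=0$. Continuing, we reach $\beta_l(t_l)>0$, a contradiction. ∎

The same lemma locates the knots of the limiting "sigmoidal spline" of [15, Remark 5.2]. This is the case $k=1$ of (3.1). Here $\sigma=S$, the bias is a constant, $N_i$ is the indicator of $(x_{i-1},x_i)$, and $d_i=y_i-y_{i-1}$. A run corresponds to a maximal monotone stretch of the data.

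**Theorem 6.3.** Let $k=1$ and $\sigma=S$, and let all $d_i\neq0$. For all small $\varepsilon$ there are exactly $\sum_R\lceil\#R/2\rceil$ neurons, and they converge as $\varepsilon\to0$. On a maximal monotone stretch, with sites relabeled as $x_0,\dots,x_m$, their limits are:

- the sites $x_1,x_3,\dots,x_{m-1}$, if $m$ is even;
- the unique set of $(m+1)/2$ points that meets every closed gap of the stretch and has the same mean as $x_0,\dots,x_m$, if $m$ is odd.

*Proof.* The matrix of values of the $N_i^\varepsilon$ at the midpoints of the gaps tends to the identity. Hence Fact 2.2 applies, $|u_i^\varepsilon|\le1+o(1)$, and $\|\mu_\varepsilon\|\le\sum_i|d_i|+o(1)$. Also $\|\mu_\varepsilon\|\ge\sum_i|d_i|$, since $N_i^\varepsilon\ge0$ and $\sum_iN_i^\varepsilon\le1$. It follows that $u_i^\varepsilon\to\operatorname{sgn}d_i$.

Thus $h=1-g_\varepsilon$, which has the form (6.1), has a nonzero limit at every point that is neither a site nor in an increasing stretch. A neuron of positive weight is a zero of $h\ge0$, so it gives a multiple root.

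By Lemma 6.1, all $M$ of the $z_j$ are finite, and no two coincide outside the increasing stretches. So the positive neurons approach these stretches. The same lemma shows that a stretch with $m$ gaps contains exactly $m+1$ of the $z_j$, and hence attracts at most $K=\lceil m/2\rceil$ positive neurons.

On the other hand, $d_i\le\int N_i^\varepsilon\,d\mu_\varepsilon^+$ forces a limit of positive neurons in each closed gap of the stretch. So there are exactly $K$ limits $t_1<\dots<t_K$. If $m=2K$, each must lie in two gaps, which gives $t_j=x_{2j-1}$.

If $m=2K-1$, the neurons account for all the $z_j$ in the stretch, so $2\sum t_j=\sum x_i$. Also $t_j\in[x_{2j-2},x_{2j-1}]$, and $t_j<x_{2j-1}$ forces $t_l=x_{2l-2}$ for all $l>j$. Such configurations are totally ordered coordinatewise, so their sum determines them. Negative neurons are handled with $1+g_\varepsilon$. ∎

## 7. Examples and Discussion

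The table summarizes the case $k=2$ for generic labels. Here $Z$ is a standard normal variable.

| Activation | Kernel | Limit networks |
|---|---|---|
| softplus | logistic | fewest knots, given by (6.2) |
| $\mathbb E(x-Z)_+$ | Gaussian | fewest knots |
| squareplus, $(x+\sqrt{x^2+4})/2$ | $G(s)\sim s^{-2}$ | extra knots on an open set of labels |
| Huberized ReLU | uniform | may have extra knots |
| GELU, $x\,\mathbb P(Z\le x)$ | changes sign | connect the dots |
| SiLU, $xS(x)$ | changes sign | connect the dots |

The activations in the second and fifth rows differ only by the normal density. Yet on strictly convex data their limits have $\lceil n/2\rceil$ and $n$ knots, respectively. Theorem 4.4 also covers multimodal kernels and tails as heavy as $e^{-(\log s)^2}$, which are not totally positive.

**Remark 7.1.** Genericity cannot be dropped from Theorem 4.4, even for the softplus. Take $x_m=m$ for $0\le m\le7$ and $d=(-1,0,1,1,0,-1)$. The certificate with $u=d$ shows that the solutions of (2.2) are the measures $-\delta_1+\nu-\delta_6$, where $\nu\ge0$ is supported on $[3,4]$ and has mass $2$ and mean $7/2$. The sparsest one has its knots at $1$, $7/2$ and $6$. We claim that $7/2$ is not a knot of any limit network.

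The negative mass near $1$ contributes $-e^{-o(1)/\varepsilon}$ to $\int N_2^\varepsilon\,d\mu_\varepsilon=0$. Positive mass at distance at least $\delta$ from $[1,3]$ contributes only $O(e^{-\delta/\varepsilon})$. Since also $\ell(1)=-1$, some positive neuron approaches $(1,3]$. Likewise, some positive neuron approaches $[4,6)$.

A third positive neuron near $7/2$ would give seven zeros of $g_\varepsilon'$: five at neurons and two by Rolle's theorem. But $g_\varepsilon'$ vanishes at $\pm\infty$, so its numerator in (6.1) has at most $M-2=6$ positive roots.

## 8. Conclusions and Future Work

Activations that converge to the same Green's function can learn different splines in the limit. For a nonnegative even kernel, rapid variation of the tail is necessary and sufficient for generic selection of the fewest knots. For a rapidly decaying perturbation of the ReLU, a negative value forces the knots onto the data. These statements concern global minimizers with inner weights of fixed magnitude, as in [15]. They do not address training dynamics or weight decay on unconstrained inner weights.

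*Higher orders.* For $k\ge3$ we have determined the number of limiting knots for rapid tails, but not their positions. We also do not know the analogue of Theorem 5.1 for these orders.

*Multivariate functions.* The proof of Lemma 4.3 relies on the ordering of the real line. It is open whether the tail of the activation decides anything comparable for networks on $\mathbb R^d$.

## Appendix A. Proof of the Converse in Theorem 4.4

Suppose the tail is not rapid. We take $n\ge k$ and use $\ell=N_1+\dots+N_n$, whose contact set is the single plateau $P=[x_{k-1},x_n]$. The moment vector of any positive measure on $P$ lies in the normal cone at $(1,\dots,1)$. So any open set of such vectors consists of generic data with $K_*=\lceil n/2\rceil$. It suffices to find such an open set on which some limit network has more than $K_*$ knots.

**Case 1: $G$ vanishes somewhere.** Choose $t_1,\dots,t_n$ in the interior of $P$ with $(N_i(t_j))$ invertible. The moment vectors of the measures $\sum_jv_j\delta_{t_j}$ with all $v_j>0$ form an open set. For small $\varepsilon$, the constraints in (3.1) are met by $\sum_jv_j^\varepsilon\delta_{t_j}$ with $v^\varepsilon\to v$. This measure is optimal, because $0\le\ell*\rho_\varepsilon\le1$ and $\ell*\rho_\varepsilon=1$ at each $t_j$. Its limit has $n>K_*$ knots.

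**Case 2: $G>0$ everywhere.**

*Step 1: the scales.* There are $\lambda>1$, $\gamma_0\in(0,1/\lambda]$ and arbitrarily large $s$ with $G(\lambda s)\ge\gamma_0G(s)$. The moment condition on $\rho$ gives $sG(s)\to0$. So for each such $s$ there is a first $j\ge1$ with $G(\lambda^{j+1}s)\le G(\lambda^js)/\lambda$. Taking $1/\varepsilon=\lambda^{j-1}s$, we obtain a sequence $\varepsilon\to0$ along which

$$G(\lambda/\varepsilon)-G(\lambda^2/\varepsilon)\ge\gamma\,G(1/\varepsilon),\qquad\gamma:=\gamma_0(1-1/\lambda). \tag{A.1}$$

Put $\theta:=\gamma/(\lambda^2+2)$.

*Step 2: the sites.* Let $n$ be the even one of $k+1$ and $k+2$. For large $L$ and small $\delta>0$, choose

$$\tau_0=1,\qquad\tau_1\in(1,\lambda),\qquad\tau_2=\lambda^2,\qquad\tau_i=iL\ \ (3\le i\le n),$$

$$\tau_1-\lambda<x_0<\dots<x_{k-1}=0,\qquad x_k=\tau_1+\delta,\qquad x_n=\tau_n+1 .$$

If $k$ is even, also put $x_{k+1}=\tau_{k+1}-\delta$. Spread out the remaining sites so that $\|H_{n+1}'\|_\infty\le(k-1)/(x_{n+k-1}-x_n)\le\theta$.

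For $1\le i\le n$ we have $x_{i-1}<\tau_{i-1}<\tau_i<x_{i+k-1}$. By Fact 2.1(a), all maximal minors of the $n\times(n+1)$ matrix $(N_i(\tau_j))$ are positive. Cramer's rule gives unique numbers $a_j>0$ with

$$\sum_{j=0}^n(-1)^ja_jN_i(\tau_j)=0\quad(1\le i\le n),\qquad\sum_{j=0}^na_j=2. \tag{A.2}$$

The first relation extends to every spline on $P$ with knots at the sites. Testing it on $(x_k-t)_+^{k-1}$ shows that $a_0\to0$ as $\delta\to0$. For even $k$, testing it on $(t-x_{k+1})_+^{k-1}$ shows that $a_n\to0$.

The limiting functional is thus supported on $\tau_1,\dots,\tau_{k+1}$ and annihilates polynomials of degree less than $k$. So it is a multiple of the divided difference at these points, and its weights are proportional to $\prod_{l\ne j}|\tau_j-\tau_l|^{-1}$. As $L\to\infty$, the first two of these products are asymptotically equal and of order $L^{1-k}$, while the others are $O(L^{-k})$. We can therefore fix $L$, and then $\delta$, so that

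$$|a_1-1|+|a_2-1|+\sum_{j\ne1,2}a_j<\theta. \tag{A.3}$$

Keep the sites fixed from now on. The strict inequalities above persist when $\tau_1,\tau_3,\dots,\tau_{n-1}$ vary in small open intervals.

*Step 3: the labels.* For such points and weights $v_j>0$, let $\mu=\sum_{j=1}^{n/2}v_j\delta_{\tau_{2j-1}}$. Both $N_{2j-1}$ and $N_{2j}$ are positive at the $j$th atom. Two measures with $n/2$ atoms that have this property and the same moments coincide. To see this, assign the odd indices to the atoms of one and the even indices to the remaining atoms of the other, and apply Fact 2.1(a).

So the map from the $n$ parameters of $\mu$ to its moment vector is continuous and injective. By invariance of domain, its image is open.

For data in this image, $\mu$ is the only solution with $K_*=n/2$ knots. Indeed, apply Lemma 2.5(c) to the index sets $\{1,\dots,2j-1\}$ and $\{2j,\dots,n\}$. It places the $j$th atom of any such solution in $(x_{2j-1},x_{2j+k-2})$, where $N_{2j-1}$ and $N_{2j}$ are both positive.

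*Step 4: $\mu$ is not a limit.* Suppose $\mu_\varepsilon\to\mu$ along a subsequence of the scales in (A.1). By Lemma 3.3, the function $h$ of (4.1) has zeros $\tau_j^\varepsilon\to\tau_j$ for odd $j$. Put $\tau_j^\varepsilon=\tau_j$ for even $j$. Define $a_j^\varepsilon$ by (A.2) with $N_i^\varepsilon(\tau_j^\varepsilon)$ in place of $N_i(\tau_j)$. Then $a_j^\varepsilon\to a_j$. With $F:=H_0^\varepsilon+H_{n+1}^\varepsilon$, we have for small $\varepsilon$

$$\sum_j(-1)^ja_j^\varepsilon F(\tau_j^\varepsilon)=\sum_j(-1)^ja_j^\varepsilon h(\tau_j^\varepsilon)\ge0. \tag{A.4}$$

On $[\tau_0,\tau_n]$ we have $0\le F\le2G(1/\varepsilon)$ and $|(H_{n+1}^\varepsilon)'|\le\theta G(1/\varepsilon)$. Since $H_0=1$ to the left of $x_0$ and $H_0=0$ to the right of $0$,

$$H_0^\varepsilon(\tau_1^\varepsilon)\ge G(\lambda/\varepsilon),\qquad H_0^\varepsilon(\tau_2)\le G(\lambda^2/\varepsilon).$$

By (A.1) and (A.3), the left side of (A.4) is therefore at most

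$$F(\tau_2)-F(\tau_1^\varepsilon)+2\theta G(1/\varepsilon)\le\big(-\gamma+(\lambda^2-1)\theta+2\theta\big)\,G(1/\varepsilon)<0 .$$

This is a contradiction. Hence every limit network along these scales has more than $K_*$ knots. ∎

## References

[1] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[2] C. de Boor, *On "best" interpolation*, J. Approx. Theory, 16 (1976), pp. 28–42.

[3] C. de Boor, *Total positivity of the spline collocation matrix*, Indiana Univ. Math. J., 25 (1976), pp. 541–551.

[4] C. de Boor, *A Practical Guide to Splines*, revised ed., Springer, 2001.

[5] E. Boursier and N. Flammarion, *Penalising the biases in norm regularisation enforces sparsity*, in NeurIPS, 2023; arXiv:2303.01353.

[6] T. Debarre, Q. Denoyelle, M. Unser, and J. Fageot, *Sparsest piecewise-linear regression of one-dimensional data*, J. Comput. Appl. Math., 406 (2022); arXiv:2003.10112.

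[7] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519–2527.

[8] S. D. Fisher and J. W. Jerome, *Spline solutions to $L^1$ extremal problems in one and several variables*, J. Approx. Theory, 13 (1975), pp. 73–83.

[9] B. Hanin, *Ridgeless interpolation with shallow ReLU networks in 1D is nearest neighbor curvature extrapolation and provably generalizes on Lipschitz functions*, arXiv:2109.12960, 2021.

[10] R. C. Jones and L. A. Karlovitz, *Equioscillation under nonuniqueness in the approximation of continuous functions*, J. Approx. Theory, 3 (1970), pp. 138–145.

[11] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[12] C. A. Micchelli and A. Pinkus, *Moment theory for weak Chebyshev systems with applications to monosplines, quadrature formulae and best one-sided $L^1$-approximation by spline functions with fixed knots*, SIAM J. Math. Anal., 8 (1977), pp. 206–230.

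[13] J. Nakhleh and R. D. Nowak, *Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks*, arXiv:2505.21791, 2025.

[14] J. Nakhleh, J. Shenouda, and R. D. Nowak, *A new neural kernel regime: The inductive bias of multi-task learning*, in NeurIPS, 2024.

[15] R. Parhi and R. D. Nowak, *Minimum "norm" neural networks are splines*, 2019. Early version of arXiv:1910.02333, later revised as *The role of neural network activation functions*. Numbered statements refer to the early version.

[16] A. Pinkus, *On smoothest interpolants*, SIAM J. Math. Anal., 19 (1988), pp. 1431–1441.

[17] P. Savarese, I. Evron, D. Soudry, and N. Srebro, *How do infinite width bounded norm networks look in function space?*, in COLT, 2019, pp. 2667–2690.

[18] M. Unser, J. Fageot, and J. P. Ward, *Splines are universal solutions of linear inverse problems with generalized TV regularization*, SIAM Review, 59 (2017), pp. 769–793.

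[19] O. Viro, *Dequantization of real algebraic geometry on logarithmic paper*, in European Congress of Mathematics (Barcelona, 2000), Vol. I, Birkhäuser, 2001, pp. 135–146.
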